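# The Price of an Unknown Slate Length in Multiobjective Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained decoders for recommender systems (RS) build a slate of length $K$ whose items must reach an auxiliary target $R$. Users, however, stop reading wherever they like. We ask how much relevance is lost when one ranking must meet the target rate $R/K$ at every cut-off, while competing with the best slate designed for that cut-off.

We determine this price, including its leading constant. Suppose the cut-offs span a factor $\kappa$ and the inexhaustible part of the catalogue exceeds the target rate by $\gamma$. Then the price is $(1+o(1))\ln X/\ln\ln X$, where $X=\min\{\kappa,1/\gamma\}$, for any number of constraints. With $d$ binary attributes, percentage targets and arbitrary cut-offs, it is $(1/2+o(1))d$. One polynomial-time decoder attains both values, whereas primal-dual decoding can lose a factor of order $\gamma^{-1/2}$. The method also closes the gap left by Kobayashi and Takazawa for randomised cardinality robustness in the knapsack problem.

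## 1 Introduction

Generative RS increasingly handle auxiliary objectives at inference time. The stochastic primal-dual decoder (SPDD) of Moor et al. [1] gives each item a bid, which measures its contribution to the objective. It then selects items by relevance plus a multiple of the bid, and adjusts the multiplier to keep the running total near the target.

For a given step size, SPDD's choices depend on $R$ and $K$ only through the rate $R/K$. Its short slates are therefore prefixes of its long ones. This is useful when the scrolling depth is unknown, and it raises a question: *can any single ranking be good at every length, and if not, how good can it be?*

The obstacle is that an item can be shown only once. A scarce item with a high bid can compensate for one excellent item far below the target rate, or for many decent items just below it. Short slates prefer the first use and long slates the second. A single ranking must divide its scarce items between all the lengths it may face.

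Sharing them between lengths $2,4,8,\dots$ costs a logarithmic factor. One can do better because a $1/q$ share of a slate is also $q$ times shorter, so it can be shown $q$ times earlier. Lengths $q,q^2,\dots,q^q$ then suffice. We show that this is asymptotically the only saving available.

We make three contributions:

- **Horizon-Free Decoding Method:** Our decoder loses a factor of at most $q+2$ whenever $q^q$ exceeds any one of three instance parameters. Two of them do not involve the slate length.
- **Matching Lower Bounds:** The leading constant is optimal for one real-valued constraint, and also for $d$ binary constraints, where the price is asymptotically $d/2$.
- **Robust Knapsack:** The optimal randomised robustness at exchangeability $\mu$ is $(1+o(1))\ln\ln\mu/\ln\mu$. The previous bounds were $\Omega(1/\log\mu)$ and $O(\log\log\mu/\log\mu)$ [2].

Section 2 discusses earlier work and Section 3 defines the price. Section 4 gives the decoder and the main statements. Section 5 compares them with existing methods, and Section 6 concludes. Proofs are in the appendix.

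## 2 Related Work

*Constrained Decoding & Ranking.* SPDD builds on dual mirror descent [3], and its analysis concerns one known length. Celis et al. [4] impose group constraints on all prefixes of a ranking but optimise one overall objective. We compare each prefix with its own optimum.

*Horizon Uncertainty.* Balseiro, Kroer and Kumar [5] allocate a fixed budget to an unknown number of random requests. They obtain a logarithmic loss and a nearly matching impossibility result. In our problem the target grows with the horizon, and the scarce resource is the catalogue. Combining optima at geometrically spaced scales is a standard device in incremental optimisation [6].

*Cardinality Robustness.* Hassin and Rubinstein [7] introduced solutions whose best $k$ elements are good for every $k$. The closest work to ours is that of Kobayashi and Takazawa [2] on randomised knapsack solutions. Hard instances with geometrically separated item classes come from that line of work, and Lemma 2 is a version tuned for the leading constant. Kawase and Sumita [8] approximate the best strategy for a given instance, which does not determine its worst-case value.

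*Ill-Conditioned Binary Matrices.* Our binary lower bound adapts the Fourier construction of Håstad [9] and Alon and Vũ [10]. They produce one very large ratio. We also need all intermediate ratios, each realised by a short feasible slate.

## 3 Slate Generation with an Unknown Length

### 3.1 Allocation with a Known Length

There are $M$ item types. Type $j$ has relevance $p_j\in[0,1]$, bids $b_j\in[0,1]^d$ and a supply of $u_j\in\mathbb N\cup\{\infty\}$ items. Unique items have $u_j=1$, and $K$ copies can stand in for an infinite supply.

Given target rates $\rho\in[0,1]^d$, the *surplus* of type $j$ is $b_j-\rho$. Let $A$ be the matrix with these columns. A slate is *feasible* if its total surplus is non-negative in every coordinate. Its *violation* is the largest shortfall. For $d=1$ and $\rho=R/K$, this is the constraint of [1].

Let $\mathrm{OPT}(k)$ be the largest relevance of a feasible slate with at most $k$ items. Write $|x|=\sum_jx_j$ and $\mathcal C=\{x\ge0:Ax\ge0\}$. The fractional relaxation is
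$$f(s)=\max\{p\cdot x:\ x\in\mathcal C,\ x\le u,\ |x|=s\},$$
and $x(s)$ denotes a maximiser. We assume that a feasible slate can always be continued.

**Assumption 1 (backfill).** *There is a probability vector $\phi$, supported on types of infinite supply, such that every coordinate of $A\phi$ is at least some $\gamma\ge0$.*

We call $\gamma$ the *slack*. It corresponds to $b_{max}-R/K$ in [1], restricted to items that cannot run out. Adding backfill shows that $f$ is non-decreasing and that $f(k)\ge\mathrm{OPT}(k)$.

We use base relevance scores, which take one model call to obtain. If the autoregressive scores at position $t$ stay within $\epsilon_t$ of them, our relevance guarantee at length $k$ loses a further $2\sum_{t\le k}\epsilon_t$. This is how the noise term arises in [1].

### 3.2 Horizon-Free Setting

An instance also specifies a range $[K_0,K]$ of cut-offs. A ranking is *$(P,E)$-competitive* if, for every $k$ in this range, its first $k$ items have violation at most $E(k)$ and relevance at least $\mathrm{OPT}(k)/P-E(k)$.

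The **price** of a class of instances is the infimum of those $P$ for which, with some common $E(k)=o(k)$, every instance has such a ranking. Sublinear regret and violation would mean price $1$.

With one binary attribute the price is indeed $1$. Let $n_k$ count the designated items among the $k$ most relevant ones. An optimal slate takes the best $\max\{\lceil\rho k\rceil,n_k\}$ designated items and fills up with the best others. Both counts are non-decreasing in $k$, so these slates are nested.

In general, three parameters matter: the range $\kappa=K/K_0$, the slack $\gamma$, and the *imbalance*
$$\Delta=\max\{|r|/r_j:\ r\text{ spans an extreme ray of }\mathcal C,\ r_j>0\}.$$
The last is a variant of the circuit imbalance measures of linear programming [11].

## 4 Horizon-Free Inference

### 4.1 Share Decoding

The decoder plans for the lengths $s_i=K_0q^i$. It finishes showing a $1/(q+2)$ share of $x(s_i)$ by position $s_{i-1}$, so that this share serves all cut-offs in $[s_{i-1},s_i]$.

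Any $q+2$ consecutive shares fit within the supply. A new share can therefore be obstructed only by shares that are more than $q^q$ times shorter. The decoder removes the obstructed part.

**Algorithm 1: Share Decoder** (integer $q\ge4$)

1. Set $m=q+2$, $z=0$, $t_0=0$ and $t_i=s_{i-1}$ for $i\ge1$. Let $n\ge1$ be the least index with $s_n\ge K$.
2. For $i=1,\dots,n$:
   - Set $y=x(s_i)/m$ and compute the excess $\xi=(z+y-u)_+$.
   - If $\gamma\ge q^{-q}$, set $v=\xi$. Otherwise minimise $|v|$ subject to $\xi\le v\le y$, $v\in\mathcal C$ and $y-v\in\mathcal C$.
   - Form the block $y_i$ by adding a multiple of $\phi$ to $y-v$, so that $|y_i|=t_i-t_{i-1}$. Set $z\leftarrow z+y_i$.
3. Append the block $(K+2d+4)\phi$.
4. Round and order each block by Lemma 1, and return the first $K$ items.

The running time is polynomial in $K$ and the input size.

### 4.2 Theoretical Analysis

**Statement 1.** *If $q\ge4$ and $q^q\ge\min\{\kappa,1/\gamma,\Delta\}$, then Algorithm 1 is $(q+2,E)$-competitive with $E(k)=O(d\log(k+d))$.*

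*Proof.* See Appendix A.1.

Thus positive slack or bounded imbalance gives a guarantee at all lengths simultaneously. The least $q$ with $q^q\ge X$ is $(1+o(1))\ln X/\ln\ln X$, and no decoder does asymptotically better.

**Statement 2.** *Fix $d\ge1$. The class of instances with range at most $\kappa\le\infty$ and slack at least $\gamma\ge0$ has price*
$$(1+o(1))\frac{\ln X}{\ln\ln X}\qquad\text{as }X=\min\{\kappa,1/\gamma\}\to\infty.$$

*Proof.* See Appendix A.2.

The lower bound uses bids extremely close to the target rate. One might hope that binary attributes avoid the problem, as a single one does. However, overlapping attributes can simulate such bids.

**Statement 3.** *Let $d\ge5$. Consider instances with $b_j\in\{0,1\}^d$, arbitrary range, and target rates with a common denominator $D\le2^{d/2}$. Their price $P_d$ satisfies*
$$\left(\tfrac12-o(1)\right)d\ \le\ P_d\ \le\ \lceil d/2\rceil+3.$$
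*The lower bound holds even when every target rate is $1/2$.*

*Proof.* See Appendix A.3.

The constant $1/2$ is the exponent in Hadamard's determinant bound. Binary constraints can create ratios of about $d^{d/2}$, and each unit of price uses up a ratio of about $d$.

## 5 Evaluation

Our comparisons are analytical, and we report no experiments.

### 5.1 Comparison with Primal-Dual Decoding

SPDD selects an available item maximising $p_j+\lambda b_j$. Here $\lambda=e^{-\eta Z}$, and $Z$ is the surplus accumulated so far.

**Statement 4.** *Let $\gamma=S^{-2}$ for an integer $S\ge4$. There are instances with $d=1$, slack $\gamma$ and arbitrarily large $K$ such that, for every $\eta>0$, the slate of SPDD has violation above $\gamma K$ or relevance at most $16\sqrt\gamma\,\mathrm{OPT}(K)$.*

*Proof.* See Appendix A.4.

Algorithm 1 therefore replaces a polynomial loss in $1/\gamma$ by the optimal sub-logarithmic one. The proofs in [1] treat every item as available at every step. Statement 4 shows that their two guarantees do not jointly extend to catalogues in which useful items run out.

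### 5.2 Comparison with Robust Knapsack Strategies

Consider a knapsack instance in which each item fits on its own. A random feasible set is *$\alpha$-robust* if, for every $k$, its $k$ most profitable items have expected profit at least $\alpha$ times that of the best feasible set of size at most $k$.

Two parameters are used in [2].

- The *exchangeability* $\mu$ is the least integer with the following property. For feasible $X,Y$ and $e\in Y\setminus X$, the set $X\cup\{e\}$ can be made feasible by deleting at most $\mu$ items of $X\setminus Y$.
- The *size ratio* $\nu$ is the largest size of a feasible set, divided by the largest $a$ such that all sets of size $a$ are feasible.

For each parameter $x\in\{\mu,\nu\}$, [2] places the worst-case robustness between $\Omega(1/\log x)$ and $O(\log\log x/\log x)$.

**Statement 5.** *If $m\ge2$ is an integer with $m^{m-1}\ge\min\{5\mu,\nu\}$, there is a strategy with robustness at least $1/(m+4\log_2m+4)$. Over instances with $\mu\le x$, or with $\nu\le x$, the optimal worst-case robustness is $(1+o(1))\ln\ln x/\ln x$.*

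*Proof.* See Appendix A.5.

## 6 Conclusions

One ranking can serve all slate lengths at no cost under a single binary quota. Real-valued bids or overlapping quotas force a multiplicative loss, and showing shares of longer optimal slates attains its leading constant.

These are asymptotic worst-case results. The hard instances have very long slates and very little slack, and the additive rounding error matters for short slates. We have not determined the exact price for small $d$, or the price for binary attributes with arbitrary real target rates.

## A Appendix: Proofs

### A.1 Guarantee for the Decoder

We first round the blocks, using the iterative argument of Beck and Fiala [12].

**Lemma 1.** *Let $y_1,\dots,y_n\ge0$ satisfy $\sum_iy_i\le u$. There are non-negative integer vectors $\hat y_i$ with $\sum_i\hat y_i\le u$ and $|\hat y_i|\le|y_i|$, such that each block's length, relevance and surplus coordinates change by at most $2(d+2)$. The items of $\hat y_i$ can be ordered so that, for every $t$, the first $t$ have surplus within $d$ of $(t/|\hat y_i|)A\hat y_i$ in every coordinate.*

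*Proof.* Repeat the following while fractional entries remain. If a block has between $1$ and $2(d+2)$ fractional entries, round them down. That block is then final.

Otherwise, let $F$ be the total number of fractional entries. Preserving the $d+2$ totals of each unfinished block imposes fewer than $F/2$ equations. A tight supply constraint that contains a fractional entry contains at least two, so these impose at most $F/2$ equations. Hence some non-zero direction on the fractional entries preserves all the equations. Move along it until an entry becomes integral or another supply constraint becomes tight.

The process takes polynomially many steps. A block's totals change only when it is rounded down, which gives the stated errors.

By [13], vectors of norm at most $1$ in a $d$-dimensional normed space that sum to zero can be ordered, in polynomial time, with all partial sums of norm at most $d$. Apply this in $\ell_\infty$ to the bids in a block minus their mean. ∎

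*Proof of Statement 1.* We bound the excess, analyse its removal, and then round.

**Padding and excess.** We have $t_i-t_{i-1}\ge s_i(q-1)/q^2$ and $|y-v|\le s_i/m$. The amount of backfill in block $i$ is therefore at least
$$s_i\Big(\frac{q-1}{q^2}-\frac1{q+2}\Big)=\frac{s_i(q-2)}{q^2(q+2)}\ge s_iq^{-3}.\tag{1}$$

Since $v\ge\xi$, the invariant $z\le u$ holds, and so $\xi\le y$. On types of finite supply, every block is at most $u/m$. Thus $y$ and the preceding $m-1$ blocks fit within $u$ together. It follows that $\xi=0$ for $i\le m$, and that otherwise
$$|\xi|\le t_{i-m}=s_iq^{-q-3}.\tag{2}$$

Let $z_i=y_1+\dots+y_i$. We claim that
$$y_i\in\mathcal C\qquad\text{and}\qquad p\cdot z_i\ge f(s_i)/m.\tag{3}$$
For $i\le m$ this is immediate, because $v=0$. That settles the case $\kappa\le q^q$, where $n\le q$. Two cases remain.

**Case $\gamma\ge q^{-q}$.** Every coordinate of $A(y-\xi)$ is at least $-|\xi|$. By (1) and (2), the backfill contributes at least $\gamma s_iq^{-3}\ge|\xi|$, so $y_i\in\mathcal C$. Moreover, $z_i\ge\min\{z_{i-1}+y,u\}\ge y$, which gives the relevance bound.

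**Case $\gamma<q^{-q}$ and $\Delta\le q^q$.** Here $y_i\in\mathcal C$ by construction. Write $y=\sum_lr_l$, with each $r_l$ on an extreme ray of $\mathcal C$. Put
$$\theta_l=\max\{\xi_j/y:\ j\in\operatorname{supp}r_l\}\le1,$$
where $\xi_j/y$ denotes $\xi_j$ divided by the $j$-th coordinate of $y$. The vector $\sum_l\theta_lr_l$ satisfies the constraints on $v$. Therefore
$$|v|\le\sum_l\theta_l|r_l|\le\sum_l\sum_{j\in\operatorname{supp}r_l}(\xi_j/y)\,\Delta\,r_{lj}=\Delta|\xi|.$$

Now $mv\in\mathcal C$ and $mv\le x(s_i)\le u$. By (2), also $|mv|\le(q+2)s_iq^{-3}\le s_{i-1}$. So $mv$ is a feasible fractional slate of length at most $s_{i-1}$, and $p\cdot v\le f(s_{i-1})/m$. Consequently
$$p\cdot z_i\ge p\cdot z_{i-1}+\frac{f(s_i)-f(s_{i-1})}m,$$
and (3) follows by induction.

**Rounding.** Let $k\in[s_{i-1},s_i]$. The first $i$ rounded blocks have total length at most $t_i\le k$, so the prefix contains them. Its relevance is at least
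$$f(s_i)/m-2(d+2)i\ \ge\ \mathrm{OPT}(k)/m-2(d+2)i.$$
If the prefix ends in block $i'$, then by (3) and Lemma 1 its violation is at most $2(d+2)i'+d$. Finally, $t_i\le k$ and $t_{i'-1}\le k+2(d+2)i'$. Since $t_i\ge4^{i-1}$, both indices are $O(\log(k+d))$. ∎

### A.2 Lower Bound for Real-Valued Bids

Our lower bounds on the price, and the knapsack bound, share one counting step.

**Lemma 2.** *Let $F\ge2$, $H\ge1$, and let $\tau_1,\dots,\tau_n>0$ satisfy $\tau_{i+1}\ge HnF^2\tau_i$. Suppose items of class $i$ have relevance $F^i/\tau_i$, and all other items have relevance zero. Consider a collection with $N_i$ items of class $i$, where $\sum_iN_i/\tau_i\le\theta N$. If $V_i$ is the relevance of any sub-collection of at most $HN\tau_i$ items, then*
$$\sum_{i=1}^n\frac{V_i}{NF^i}\le\frac{\theta F}{F-1}+\frac1F.$$

*Proof.* Classes $j\le i$ contribute at most $\sum_{j\le i}F^jN_j/\tau_j$ to $V_i$. Relevance per item decreases with the class index, so later classes contribute at most
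$$HN\tau_i\,F^{i+1}/\tau_{i+1}\le NF^i/(nF).$$
Divide by $NF^i$ and sum over $i$. ∎

We apply the lemma to families of instances in which $N\to\infty$ and everything else is fixed. Each family has cut-offs $k_i\le HN\tau_i$, proportional to $N$, with two properties:

- **(a)** $\mathrm{OPT}(k_i)\ge NF^i$ for each $i$.
- **(b)** Every slate of length $K=\max_ik_i$ with violation $o(N)$ satisfies $\sum_iN_i/\tau_i\le(1+1/F+o(1))N$.

For a $(P,E)$-competitive ranking with $E(k)=o(k)$, let $V_i$ be the relevance of its first $k_i$ items. Letting $N\to\infty$ in Lemma 2 gives
$$\frac nP\le\frac{F+1}{F-1}+\frac1F.\tag{4}$$

*Proof of Statement 2.* The upper bound is Statement 1. For the lower bound it suffices to take $d=1$, since a constraint can be repeated.

Let $F=\lceil\ln n\rceil$, $H=2$, $S=2nF^2$, $\tau_i=S^i$, $\rho=1/2$ and $\gamma_0=1/(4FS^n)$. The catalogue is:

| Items | Supply | Surplus | Relevance |
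|---|---|---|---|
| sponsors | $N$ | $1/2$ | $0$ |
| class $i$ | $\infty$ | $-1/(2\tau_i)$ | $F^i/\tau_i$ |
| backfill | $\infty$ | $\gamma_0$ | $0$ |

All the sponsors together with $N\tau_i$ items of class $i$ form a feasible slate of length $k_i=N(\tau_i+1)$. This gives (a).

A slate of length $K=k_n\le2NS^n$ with violation $o(N)$ satisfies
$$\sum_iN_i/\tau_i\le N+2\gamma_0K+o(N)\le(1+1/F+o(1))N,$$
which is (b).

The range $k_n/k_1$ and the inverse slack are both at most $4FS^n=\exp((1+o(1))n\ln n)$. Choose the largest $n$ with $4FS^n\le X$. Then (4) gives $P\ge(1-o(1))\ln X/\ln\ln X$. ∎

### A.3 Binary Attributes

*Proof of the upper bound in Statement 3.* An extreme ray, normalised to $|r|=1$, is a vertex of
$$\Big\{r\ge0:\ |r|=1,\ \sum_jr_jb_j\ge\rho\Big\}.$$
Its non-zero coordinates solve a non-singular $0/1$ system of order at most $d+1$, with right-hand side in $D^{-1}\mathbb Z$. By Hadamard's bound for $0/1$ matrices, the determinant has absolute value at most $2((d+2)/4)^{(d+2)/2}$. Cramer's rule gives
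$$\Delta\le2D\Big(\frac{d+2}4\Big)^{(d+2)/2}\le\Big(\frac d2+1\Big)^{d/2+1}.$$
Apply Statement 1 with $q=\lceil d/2\rceil+1$. ∎

*Proof of the lower bound in Statement 3.* We build about $d$ "currencies", with exchange rate about $\sqrt d$ between neighbours. Sponsors supply the most valuable currency, and relevant items consume cheaper ones. Throughout, $d$ is large.

**Step 1: Currencies.** Set
$$r=\lfloor\log_2(d/\ln d)\rfloor,\qquad L=\lfloor d/2^r\rfloor\ge2,\qquad g=\lfloor r/2-r^{2/3}\rfloor.$$
Identify $L2^r$ attributes with the points of $L$ disjoint cubes $\{\pm1\}^r$. Give the remaining attributes to every item, so that they impose no constraint.

Let $U$ be the space of functions on these points that sum to zero on each cube. It has a basis of characters $\chi_\alpha(x)=\prod_{l\in\alpha}x_l$, one for each cube and each non-empty $\alpha\subseteq[r]$, extended by zero to the other cubes. An index $\alpha$ carries its cube with it, and its subsets refer to the same cube.

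Call a character *free* if $|\alpha|\le g$, and a *currency* otherwise. By binomial concentration there are $(1-o(1))d$ currencies. Order them by listing the subsets of $[r]$ in non-decreasing size and running through all $L$ cubes for each subset. Consecutive currencies lie in different cubes, and their sizes differ by at most one. Write $\chi_{\rm top}$ for the last one.

For a currency $\alpha$ and $1\le t\le g$, fix $G\subset\alpha$ with $|G|=t$ and define
$$h_{\alpha,t}=\chi_{\alpha\setminus G}\Big(2\prod_{l\in G}\frac{1+x_l}2-1\Big)=2^{1-t}\sum_{J\subseteq G}\chi_{\alpha\setminus J}-\chi_{\alpha\setminus G}.\tag{5}$$
This function lies in $U$ and is $\pm1$-valued on its cube. Its coefficient on $\chi_\alpha$ is $2^{1-t}$. Its other coefficients lie on proper subsets of $\alpha$ and have absolute value at most $1$. Note that $h_{\alpha,1}=\chi_\alpha$.

If $\beta$ is the currency just before $\alpha$, define the *exchange* $e_\alpha=\chi_\beta-h_{\alpha,g}$.

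**Step 2: Values.** By triangularity, the free characters, the first currency and the exchanges form a basis of $U$. Let $w$ be the linear functional equal to $1$ on the first currency and $0$ on the rest of this basis. Write $w_\alpha=w(\chi_\alpha)$ and $W=w(\chi_{\rm top})$.

We show by induction that $w_\alpha\ge2^{g-2}w_\beta\ge8w_\beta$ for consecutive currencies $\beta,\alpha$. By the induction hypothesis, the currencies before $\beta$ have total value at most $w_\beta/7$. Each non-empty proper subset of $\alpha$ is free or precedes $\beta$, because $\beta$ lies in another cube. Hence
$$\big|w(h_{\alpha,t})-2^{1-t}w_\alpha\big|\le w_\beta/7\qquad(1\le t\le g).\tag{6}$$
Since $w(h_{\alpha,g})=w_\beta$, we get $2^{1-g}w_\alpha\ge\frac67w_\beta$, which completes the induction. In particular,
$$\ln W\ge\left(\tfrac12-o(1)\right)d\ln d.\tag{7}$$

The error in (6) is at most one sixth of $2^{1-t}w_\alpha$. List the values $w(h_{\alpha,t})$, with $\alpha$ increasing from the second currency and, for each $\alpha$, with $t$ decreasing from $g$ to $1$. The list starts at $1$ and ends at $W$, and each term is at most three times the previous one. So *every interval $[c,3c]$ with $1\le c\le W$ contains some $w(h_{\alpha,t})$.*

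**Step 3: Exchanges need few items.** The free characters and exchanges form a basis of $\ker w$. Adding $\chi_{\rm top}$ gives a basis of $U$. Let $\|\cdot\|$ be the $\ell_1$-norm of coordinates in this basis.

Put $\zeta=e^{1/\sqrt r}$ and $Y=\max_\alpha\zeta^{-|\alpha|}\|\chi_\alpha\|$, with the maximum over all characters. Free characters and $\chi_{\rm top}$ have norm $1$. Every other character satisfies $\chi_\beta=e_\alpha+h_{\alpha,g}$ with $|\alpha|\le|\beta|+1$. By (5),
$$\zeta^{-|\beta|}\|\chi_\beta\|\le1+Y\zeta\Big[2\Big(\frac{1+\zeta^{-1}}2\Big)^g+\zeta^{-g}\Big]\le1+\frac Y2,$$
since the bracket is $e^{-\Omega(\sqrt r)}$. Thus $Y\le2$, and (5) gives
$$\|h_{\alpha,t}\|\le6e^{\sqrt r}=d^{o(1)}\qquad\text{for all }\alpha,t.\tag{8}$$

**Step 4: The catalogue.** Set
$$F=\lceil\ln d\rceil,\quad H=1+6e^{\sqrt r},\quad S=3HdF^2,\quad n=\min\{d,\lfloor\ln W/\ln S\rfloor\}.$$
Since $\ln S=(1+o(1))\ln d$, (7) gives $n\ge(1/2-o(1))d$.

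For $i\le n$, use Step 2 to choose a function $h^{(i)}$ of the form (5) with value in $[WS^{-i},3WS^{-i}]$. Put $\tau_i=W/w(h^{(i)})\in[S^i/3,S^i]$. Then $\tau_{i+1}\ge HnF^2\tau_i$ and $F^i/\tau_i\le1$. We use these templates:

| Items | Template | Supply | Relevance |
|---|---|---|---|
| sponsors | $\chi_{\rm top}$ | $N$ | $0$ |
| class $i$ | $-h^{(i)}$ | $\infty$ | $F^i/\tau_i$ |
| neutral | $\pm e_\alpha$, $\pm$ free characters | $\infty$ | $0$ |

On each cube, a template is either $\pm1$-valued or zero. It yields two item types, obtained by filling all its zero cubes with $x_1$ or all with $-x_1$. Each type receives half the supply. The two types average to the template, and both have its $w$-value, because $x_1$ is free.

An item has an attribute when its function equals $+1$ there. With all rates equal to $1/2$, its surplus is half its function. The uniform mixture of neutral types satisfies Assumption 1 with $\gamma=0$.

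**Step 5: Properties (a) and (b).** Expand $N\tau_ih^{(i)}$ in the basis of Step 3. Applying $w$ shows that the coefficient of $\chi_{\rm top}$ is exactly $N$. All coefficients are rational multiples of $N$. So for suitable arbitrarily large $N$, they and the numbers $N\tau_i$ are even integers.

The expansion then describes $N$ sponsors and some neutral items that exactly cancel $N\tau_i$ items of class $i$. By (8), this feasible slate has length $k_i\le HN\tau_i$. Its relevance is $NF^i$, which proves (a).

Now take a slate with violation $o(N)$, and let $\psi\in U$ be the sum of its functions. All entries of $\psi$ are at least $-o(N)$, and they sum to zero on each cube. Hence all entries are $o(N)$ in absolute value, and $w(\psi)=o(N)$. On the other hand,
$$w(\psi)\le W\Big(N-\sum_iN_i/\tau_i\Big).$$
This proves (b). By (4), $P_d\ge(1-o(1))n\ge(1/2-o(1))d$. ∎

### A.4 Lower Bound for Primal-Dual Decoding

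*Proof of Statement 4.* Take $\rho=1/2$, $N\ge S$ and $K=N(S+1)$. There are $N$ sponsors with (surplus, relevance) equal to $(1/2,0)$. Three types have infinite supply: type 1 with $(-1/2,1)$, type 2 with $(-1/(2S),1/4)$, and backfill with $(\gamma,0)$. The sponsors and $NS$ items of type 2 show that $\mathrm{OPT}(K)\ge NS/4$.

After subtracting $\lambda\rho$ from all scores, a sponsor scores $\lambda/2$ and type 1 scores $1-\lambda/2$. One of these is at least $1/2$, so type 2 is never chosen while a sponsor remains. A sponsor is chosen only if $\lambda\ge1$, that is, if $Z\le0$. So if the sponsors run out, then $Z\le1/2$ at that moment.

Suppose the final violation is at most $\gamma K$. Backfill contributes surplus at most $\gamma K$. Hence the slate contains at most $N+4\gamma K$ items of type 1 and at most $S+4S\gamma K$ items of type 2. Its relevance is at most
$$N+\frac{4N(S+1)}{S^2}+\frac S4+\frac{N(S+1)}S\le4N\le\frac{16}S\,\mathrm{OPT}(K).\qquad∎$$

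### A.5 Robust Knapsack

*Proof of Statement 5.* Normalise the capacity to $1$. Call an item *light* if its weight is at most $m^{-2}$, and *heavy* otherwise. Let $f_H(k)$ and $f_L(k)$ be the optimal profits with at most $k$ heavy or light items, respectively. The overall optimum is at most $f_H(k)+f_L(k)$. We assign masses to feasible sets so that their mass-weighted top-$k$ profit reaches this sum for every $k$.

**Heavy items.** A feasible set contains fewer than $m^2$ heavy items, and $f_H(2k)\le2f_H(k)$. Give mass $2$ to an optimiser of $f_H(2^j)$ for each $0\le j\le\lfloor2\log_2m\rfloor$. For every $k$, one of these sets contributes at least $f_H(k)$.

**Light items, small $k$.** If all light items fit together, mass $1$ on that set covers $f_L$. Otherwise let $a$ be the largest integer such that the set $Y$ of the $a$ heaviest light items fits. Any $a$ light items then fit. Mass $1$ on the $a$ most profitable ones covers $f_L(k)$ for $k\le a$.

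**Bounding the range.** Let $X$ be a largest feasible set of light items. Insert the items of $Y\setminus X$ one at a time, each time deleting at most $\mu$ items outside $Y$. This gives a feasible set $Y\cup Z$, with $Z$ disjoint from $Y$ and $|Z|\ge|X|-(\mu+1)a$. By the maximality of $a$, the weight of $Z$ is less than $m^{-2}$.

Let $I$ be a feasible set of light items disjoint from $Z$. Its $\lfloor|I|/2\rfloor$ lightest items fit together with $Z$. The maximality of $X$ gives $\lfloor|I|/2\rfloor\le(\mu+1)a$. Here $\mu\ge1$, since not all items fit, so $|I|\le5\mu a$. Also $|I|\le\nu a$ by the definition of $\nu$. Hence $|I|\le m^{m-1}a$.

**Light items, large $k$.** Let $f_0(k)$ be the optimum over light items outside $Z$. For $1\le i\le m-1$, sort an optimiser of $f_0(am^i)$ by decreasing weight and split it into residue classes modulo $m$. Let $I_i$ be the most profitable class. It has at most $am^{i-1}$ items and profit at least $f_0(am^i)/m$. Its weight is at most $1/m+m^{-2}$, because each of its items after the first weighs no more than the average of the preceding $m$ items in the sorted list.

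The set $Q=Z\cup I_1\cup\dots\cup I_{m-1}$ has weight at most
$$m^{-2}+(m-1)(m^{-1}+m^{-2})=1.$$
Let $k\ge a$. Since $f_0$ is constant beyond $am^{m-1}$, some $i$ satisfies $am^{i-1}\le k$ and $f_0(k)\le f_0(am^i)$. So the top-$k$ profit of $Q$ is at least $f_0(k)/m$. It is also at least the top-$k$ profit of $Z$. Mass $m+1$ on $Q$ therefore covers $f_L(k)$.

The total mass is at most $m+4\log_2m+4$. Normalising gives the claimed strategy, whose robustness is $(1-o(1))\ln\ln x/\ln x$ for the least admissible $m$.

**Optimality.** Let $F=\lceil\ln n\rceil$ and $\tau_i=(nF^2)^i$. For $1\le i\le n$, take $\tau_i$ items of weight $1/\tau_i$ and profit $F^i/\tau_i$. Feasible sets have at most $\tau_n$ items, so
$$\mu,\nu\le\tau_n=\exp((1+o(1))n\ln n).$$
The optimum at cardinality $\tau_i$ is at least $F^i$. Lemma 2 with $N=H=\theta=1$ applies to every feasible set. Taking expectations, an $\alpha$-robust strategy satisfies $n\alpha\le F/(F-1)+1/F$. Choosing the largest $n$ with $\tau_n\le x$ completes the proof. ∎
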